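\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\socel}{\textup{SO-CEL}}
\newcommand{\AND}{\mathbin{\mathtt{AND}}}
\newcommand{\ALL}{\mathbin{\mathtt{ALL}}}
\newcommand{\OR}{\mathbin{\mathtt{OR}}}
\newcommand{\IN}{\mathbin{\mathtt{IN}}}
\newcommand{\FILTER}{\mathbin{\mathtt{FILTER}}}
\newcommand{\FALSE}{\mathtt{FALSE}}
\newcommand{\sq}{\,;\,}
\newcommand{\ks}{{+}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ev}[1]{\underline{#1}}
\newcommand{\facts}{\operatorname{facts}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cl}{\mathrm{cl}}

\title{One Conjunction Is Enough:\\ AND and ALL in Second-Order Complex Event Logic}
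\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order complex event logic (SO-CEL) describes patterns in event streams with regular operators and with filters on sets of events. Grez, Riveros, Ugarte and Vansummeren showed that, when filters inspect one event at a time, the logic corresponds to an automata model and its two conjunctions, AND and ALL, are redundant. We ask what these operators contribute when filters correlate events, and how many of them a query needs.

We prove that, for every set of predicates, a single AND can replace any number of occurrences of AND and ALL. Up to auxiliary labels, the resulting language captures the automata whose registers hold sets of events and are emptied when tested. We then show that the conjunctions are redundant, even if new predicates may be introduced, only when every predicate is essentially unary. In all other cases each additional ALL defines new labelled queries, and no number of them can replace one AND. Finally, we study whether the conjunctions of a given formula can be removed by a rewriting that is valid under all interpretations of its predicates. This problem is EXPSPACE-complete. It is also decidable when the interpretations range over universal extensions of first-order predicates.
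\end{abstract}

\section{Introduction}\label{sec:intro}

A complex event recognition (CER) system watches a stream and reports the groups of events that fit a pattern. Pattern languages for this task combine regular operators with filters on data, and a delicate point in their design is how filters interact with iteration. Grez, Riveros, Ugarte and Vansummeren~\cite{GRUV17,GRUV20} resolve it by letting variables denote \emph{sets} of events. Their logic \socel{} takes the predicates as a parameter, so that each application can supply its own.

Their automata characterization concerns the simplest predicates, those that require every event of a set to satisfy a unary condition. It implies that two operators found in CER languages can then be omitted. The first is $\AND$, which asks one complex event to match two patterns. The second is $\ALL$, which superimposes one match of each pattern. Many patterns, however, compare events with each other. What do the two conjunctions contribute in that case, and how many of them does a query need?

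We answer this question for every set of predicates. Throughout, outputs are compared together with their labels, and a formula may hide auxiliary labels but not events. As in~\cite{GRUV17}, every infinite sequence of tuples is a stream. We obtain the following.
\begin{itemize}
\item One conjunction is enough. Every formula with $\AND$ and $\ALL$, however deeply nested under iteration, can be rewritten as $\varphi_1\AND\varphi_2$ with $\varphi_1,\varphi_2$ in plain \socel{} over the same predicates. These formulas capture the automata with set registers that are emptied when tested. For uninterpreted predicates, we also characterize the positive monadic second-order sentences that can be expressed with and without conjunction. (Section~\ref{sec:one}.)
\item The redundancy found in~\cite{GRUV17} has an exact converse. Suppose that some predicate is not a Boolean combination of unary conditions of the kind above. Then the number of occurrences of $\ALL$ gives a strict infinite hierarchy, whose union is strictly weaker than one $\AND$. The lower bounds hold against formulas with arbitrary predicates. (Section~\ref{sec:redundant}.)
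\item It is decidable whether the conjunctions of a given formula can be removed without knowing what its predicates mean. The problem is EXPSPACE-complete for arbitrary set predicates. It is decidable and EXPSPACE-hard for universal extensions of first-order predicates of any arity. (Section~\ref{sec:decide}.)
\end{itemize}
Section~\ref{sec:motivation} gives examples and Section~\ref{sec:logic} gives the definitions. All proofs are in the appendix.

\medskip\noindent\textbf{Related Work.}
The closest results are the unary characterization and the redundancy corollary of~\cite{GRUV17}. Later automata models for CER do go beyond unary filters. Symbolic register transducers~\cite{AAP24} store single events. Bourhis, Riveros and Salas~\cite{BRS26} compile a logic with conjunction and aggregation into automata with registers, which turn out to be strictly more expressive than the logic. We know of no earlier automata characterization of \socel{} with conjunction that holds for arbitrary set predicates.

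On data words, Libkin, Tan and Vrgo\v{c}~\cite{LTV15} showed that regular expressions with scoped variables and equality tests are weaker than register automata and are not closed under intersection. It is therefore expected that $\AND$ adds power for \emph{some} predicates. We determine for which predicates it does, and how much it adds. Pi\'orkowski~\cite{Pio26} gives expressions and a logic equivalent to register automata. Register set automata~\cite{HHLVG} store sets, as our automata do, but they test membership of the current value and may keep a register after testing it.

Several of our ideas have predecessors. The collapse to one conjunction resembles the theorem of Book and Greibach~\cite{BG70} that three context-free languages simulate any finite intersection, up to a length-preserving morphism. Its combinatorial step, Lemma~\ref{lem:split}, is an interval version of a lemma of Norin, Scott and Wood~\cite{NSW23}: graphs of bounded pathwidth have two-colourings without long monochromatic paths. Our lower bound starts from the observation, used for pumping in~\cite{GRUV17}, that a filter cannot see repetitions. We combine it with rectangle covers from communication complexity~\cite{KN97} and with nested witness words like those used for star height~\cite{DS66}.

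\section{Conjunctions at Work}\label{sec:motivation}

We borrow the farm of~\cite{GRUV17}, whose sensors emit humidity readings of type $H$. Suppose that we want the sequences of readings with increasing values. A filter receives a set of tuples, so it cannot see their order unless the tuples store their arrival time. We can, however, compare two readings. Let $A<B$ say that every value in $A$ is below every value in $B$, and put
\[
\mathit{up}(A,B)\;=\;\big((H\IN A)\sq(H\IN B)\big)\FILTER A<B .
\]
The formula $\mathit{up}(A,B)\ks$ compares the first reading with the second and the third with the fourth. It misses the second and the third, which belong to different iterations. A conjunction supplies the missing comparisons:
\[
\big(\mathit{up}(A,B)\ks\sq(H\IN A)\big)\;\AND\;\big((H\IN A)\sq \mathit{up}(B,A)\ks\big).
\]
This formula finds the increasing sequences of odd length at least three. The other lengths only need a few disjunctions at the ends.

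The example shows what plain \socel{} lacks. The scopes of its filters are nested or disjoint, whereas these comparisons overlap like two rows of bricks. Each side of the conjunction handles one row.

Now suppose that the farm has $k$ sprinklers. Each one repeatedly opens, reports some readings and closes, and the readings of each cycle must satisfy a predicate $P$. If $\tau_i$ describes the cycles of sprinkler $i$, then $\tau_1\ALL\cdots\ALL\tau_k$ describes the farm. There are now $k$ rows of bricks, and the lengths of the bricks are unrelated. It is natural to expect that $k-1$ conjunctions are needed. We will see that this is right for $\ALL$ and wrong for $\AND$.

\section{Second-order Complex Event Logic with Conjunctions}\label{sec:logic}

\noindent\textbf{Marked words.}
Fix a finite nonempty schema, and let $\Sigma$ be the set of its tuples. Each tuple has a relation name as its type, and we assume that each type has infinitely many tuples. \emph{Labels}, or second-order variables, come from an infinite set that includes the relation names. A \emph{marked word} is a nonempty sequence $w=(t_1,L_1)\cdots(t_n,L_n)$ of \emph{events}, where $t_i\in\Sigma$ and $L_i$ is a finite nonempty set of labels. We write $w(A)=\{t_i\mid A\in L_i\}$, and call the map $A\mapsto w(A)$ the \emph{content} of $w$. Replacing each tuple by its type gives the \emph{skeleton} of $w$.

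A word $w$ is a \emph{merge} of $u$ and $v$ if the positions of $u$ and of $v$ have increasing, tuple-preserving maps into those of $w$ such that the images cover $w$ and each label set of $w$ is the union of the label sets mapped to it. The merge is an \emph{interleaving} if the images are disjoint.

\medskip\noindent\textbf{Syntax and semantics.}
An \emph{SO predicate} of arity $r\geq1$ is a relation $P\subseteq(2^\Sigma)^r$. The \emph{universal extension} of a first-order predicate $U\subseteq\Sigma^r$ holds for $(S_1,\dots,S_r)$ when $S_1\times\dots\times S_r\subseteq U$. Given a set $\cP$ of SO predicates, the formulas and their sets of marked words are as follows.
\[
\begin{array}{l@{\qquad}l}
\text{formula }\varphi & \cL(\varphi)\\ \hline
R & \text{the words $(t,\{R\})$ with $t$ of type $R$}\\
\psi\IN A & \text{$\cL(\psi)$ with $A$ added to every label set}\\
\psi[A\to B] & \text{$\cL(\psi)$ with $A$ replaced by $B$ in every label set}\\
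\psi\FILTER P(A_1,\dots,A_r) & \{w\in\cL(\psi)\mid (w(A_1),\dots,w(A_r))\in P\},\ \text{ for } P\in\cP\\
\psi_1\OR\psi_2,\quad \psi_1\sq\psi_2,\quad \psi\ks & \cL(\psi_1)\cup\cL(\psi_2),\quad \cL(\psi_1)\cL(\psi_2),\quad \cL(\psi)^+\\
\FALSE & \emptyset\\ \hline
\psi_1\AND\psi_2 & \cL(\psi_1)\cap\cL(\psi_2)\\
\psi_1\ALL\psi_2 & \text{the merges of a word of $\cL(\psi_1)$ and a word of $\cL(\psi_2)$}
\end{array}
\]
The upper part is $\socel(\cP)$. We write, for example, $\socel\cup\{\AND\}(\cP)$ for its extensions. The size of $\varphi$ is $|\varphi|$. We abbreviate by $\ev{A}$ the disjunction of $R[R\to A]$ over all types $R$. This formula matches any one event and gives it the label $A$ alone.

This is the semantics of~\cite{GRUV17} with the skipped events left out. A complex event $C$ of a stream $S$ gives a marked word, which lists the events of its support with their labels. By induction on $\varphi$, the complex event belongs to $[\![\varphi]\!](S,i,j)$ exactly when $i\leq\min(C)$, $\max(C)=j$ and this word is in $\cL(\varphi)$.

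\medskip\noindent\textbf{Queries.}
A \emph{query} is a set of marked words over finitely many labels. A formula $\varphi$ with a set $O$ of \emph{output labels} \emph{defines} the query obtained from $\cL(\varphi)$ by erasing all other labels, provided that every event keeps at least one label. When no output labels are mentioned for a given formula, all its labels are output labels.

\section{One Conjunction Is Enough}\label{sec:one}

\subsection{Second-order complex event automata}

The unary automata of~\cite{GRUV17} inspect each event as it arrives. To evaluate an SO predicate, an automaton must first collect its arguments.

A \emph{second-order complex event automaton} (SCEA) over $\cP$ has finitely many states, some initial and some final, and a finite set $M$ of \emph{monitors}. A monitor $m$ has a predicate $P_m\in\cP$ and one register for each argument of $P_m$. Registers hold sets and are initially empty. There are finitely many transitions $(q,R,L,Y,Z,q')$, where $Y$ is a set of registers and $Z\subseteq M$. Such a transition moves from $q$ to $q'$ on an event of type $R$ with label set $L\neq\emptyset$. It first inserts the tuple into the registers of $Y$. Then, for each $m\in Z$, it \emph{checks} $P_m$ on the registers of $m$ and empties them.

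A run is \emph{accepting} if it leads from an initial to a final state. A marked word is accepted if it has an accepting run on which all checks succeed. On a stream, the automaton outputs the sets $L$ and may skip events without inspecting them, as in the $*$-semantics of~\cite{GRUV17}.

\begin{theorem}\label{thm:one}
For every set $\cP$ of SO predicates and every query $Q$, the following are equivalent.
\begin{enumerate}
\item $Q$ is definable in $\socel\cup\{\AND,\ALL\}(\cP)$.
\item $Q$ is accepted by an SCEA over $\cP$.
\item $Q$ is defined by a formula $\varphi_1\AND\varphi_2$ with $\varphi_1,\varphi_2\in\socel(\cP)$.
\end{enumerate}
The translations are effective and do not depend on the meaning of the predicates.
\end{theorem}

When we start from a formula, even the hiding of labels can be avoided.

\begin{corollary}\label{cor:exact}
Every formula of $\socel\cup\{\AND,\ALL\}(\cP)$ has exactly the same complex events as some formula $(\varphi_1\AND\varphi_2)[B_1\to A_1]\cdots[B_n\to A_n]$ with $\varphi_1,\varphi_2\in\socel(\cP)$.
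\end{corollary}

\subsection{The shape of the filters}

To explain the theorem, we treat predicates as symbols and record where they are applied. A \emph{test} on a skeleton $s$ is a tuple $(P,X_1,\dots,X_r)$, where the $X_l$ are sets of positions of $s$. It is \emph{true} in a word with skeleton $s$ if the corresponding sets of tuples satisfy $P$. Its \emph{span} is the least interval that contains all the $X_l$. If they are all empty, the test is \emph{void} and its span is $\{1\}$ by convention.

Each way of matching a formula against $s$, with the outcome of the filters ignored, produces a set of tests. So does each accepting run of an SCEA. We call these sets the \emph{certificates} for $s$. A word is accepted exactly when some certificate for its skeleton consists of true tests.

The \emph{overlap graph} of a set $T$ of tests joins two tests when their spans meet. The \emph{width} of $T$ is the largest number of tests whose spans share a position. The \emph{depth} of $T$ is the tree-depth of its overlap graph~\cite{NO12}. Recall that tree-depth is $0$ for the empty graph, and is the maximum over the components for a disconnected graph. For a connected graph it is one more than the least tree-depth obtained by deleting a vertex. It does not increase in subgraphs, and adding a vertex raises it by at most one.

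Plain formulas have certificates of bounded depth, and automata have certificates of bounded width. The next lemma connects the two.

\begin{lemma}\label{lem:split}
Every set of tests of width at most $k$ is the union of two sets of depth at most $k(k+1)/2$.
\end{lemma}

In Theorem~\ref{thm:one}, both conjuncts guess a run and such a splitting of its tests, and each verifies one part. The conjunction forces their guesses to agree. In the sprinkler example, the cycles of one sprinkler are thus shared between the two conjuncts in a way that depends on all the other sprinklers.

Depth and width also give a description that does not mention automata. Consider monadic second-order (MSO) sentences over skeletons, with the order of positions and a unary predicate for each pair $(R,L)$ over finitely many labels. A \emph{positive MSO sentence} may in addition use atoms $P(X_1,\dots,X_r)$ under an even number of negations. Such an atom says that the corresponding test is true. A \emph{certificate} of the sentence is a set $T$ of tests that makes it true when these atoms are read as membership in $T$.

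Two sentences, formulas or automata are \emph{uniformly equivalent} if they define the same query under every interpretation of the predicate symbols. A certificate is \emph{minimal} if no proper subset is a certificate for the same skeleton.

\begin{theorem}\label{thm:mso}
A positive MSO sentence is uniformly equivalent
\begin{enumerate}
\item to an \socel{} formula if and only if its minimal certificates have bounded depth;
\item to an $\socel\cup\{\AND,\ALL\}$ formula if and only if they have bounded width.
\end{enumerate}
\end{theorem}

\begin{example}
Testing each pair of consecutive events gives width at most two and unbounded depth, so a uniform definition needs a conjunction. Testing every pair of events separately gives unbounded width, so no number of conjunctions gives a uniform definition.
\end{example}

\section{When Are the Conjunctions Redundant?}\label{sec:redundant}

Theorem~\ref{thm:mso} concerns translations that know nothing about the predicates. A translation designed for one predicate has more freedom: it can exploit its properties, or replace it by other predicates. We show that this freedom removes the conjunctions in general only in one case.

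An SO predicate $P$ is \emph{essentially unary} if $\Sigma$ has a finite colouring such that, for finite sets, whether $(S_1,\dots,S_r)\in P$ depends only on which colours occur in each $S_l$. Equivalently, on finite sets $P$ is a Boolean combination of universal extensions of unary predicates. The universal extensions of $=$, $\neq$ and $<$ on an infinite domain are not essentially unary. Neither is ``all tuples of $S$ are equal'', although it has only one argument.

\begin{theorem}\label{thm:lower}
Let $P$ be an SO predicate that is not essentially unary.
\begin{enumerate}
\item For every $k\geq2$, some formula of $\socel\cup\{\ALL\}(\{P\})$ with $k-1$ occurrences of $\ALL$ defines a query that no formula without $\AND$ and with fewer occurrences of $\ALL$ defines.
\item Some formula $\varphi_1\AND\varphi_2$ with $\varphi_1,\varphi_2\in\socel(\{P\})$ defines a query that no formula without $\AND$ defines, however often it uses $\ALL$.
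\end{enumerate}
Both lower bounds hold against formulas over arbitrary SO predicates.
\end{theorem}

The first query is the sprinkler query of Section~\ref{sec:motivation}. The second uses two sprinklers and requires them to open alternately. In the proof, some cycle is in progress at every boundary between two iterations. Iterations can be repeated and reordered without any enclosing filter noticing. Hence the first half of one interrupted cycle must be compatible with the second half of another. Each level of iteration can therefore handle only boundedly many ``rectangles'' of compatible halves, and a formula has boundedly many levels.

\begin{corollary}\label{cor:dichotomy}
For every set $\cP$ of SO predicates, the following are equivalent.
\begin{enumerate}
\item Every predicate in $\cP$ is essentially unary.
\item Every query definable in $\socel\cup\{\AND\}(\cP)$ is definable in $\socel(\cP')$ for some $\cP'$.
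\item Every query definable in $\socel\cup\{\ALL\}(\cP)$ is definable in $\socel(\cP')$ for some $\cP'$.
\end{enumerate}
When they hold, $\cP'$ can be chosen to consist of universal extensions of unary predicates.
\end{corollary}

Let $\mathrm{All}_j$ be the class of queries definable over $\cP$ without $\AND$ and with at most $j$ occurrences of $\ALL$. Define $\mathrm{And}_j$ symmetrically. As soon as one predicate of $\cP$ is not essentially unary, we have
\[
\mathrm{All}_0\subsetneq\mathrm{All}_1\subsetneq\mathrm{All}_2\subsetneq\cdots\subsetneq\bigcup_j\mathrm{All}_j\subsetneq\mathrm{And}_1=\mathrm{And}_2=\cdots .
\]

\section{Deciding Whether a Conjunction Is Needed}\label{sec:decide}

A particular formula may still use its conjunctions in an inessential way. An optimizer that receives predicates as application code has to detect this without looking inside them. We consider two settings. In the \emph{general setting}, the predicate symbols range over all SO predicates. In the \emph{universal setting}, they range over universal extensions only. A formula is \emph{simplifiable} in a setting if one \socel{} formula over the same symbols defines the same query under all these interpretations.

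\begin{example}\label{ex:chain}
Consider the following abstract form of the first pattern of Section~\ref{sec:motivation}:
\[
\chi=\Big(\big((\ev A\sq\ev B)\FILTER P(A,B)\big)\ks\sq\ev A\Big)\AND\Big(\ev A\sq\big((\ev B\sq\ev A)\FILTER P(B,A)\big)\ks\Big).
\]
The formula $(\chi\FILTER P(A,B))\FILTER P(B,A)$ is simplifiable in the universal setting, because the two outer filters imply all the inner ones. By the next theorem, it is not simplifiable in the general setting.
\end{example}

To treat both settings together, we break tests into \emph{facts}. In the general setting, the only fact of a test is the test itself. In the universal setting, the facts of $(P,X_1,\dots,X_r)$ are the tests $(P,\{x_1\},\dots,\{x_r\})$ with $x_l\in X_l$. In both, a test is true exactly when all its facts are. Let $\facts(T)$ be the set of facts of the tests in $T$. A certificate $T$ is \emph{lean} if no certificate $T'$ for the same skeleton has $\facts(T')\subsetneq\facts(T)$.

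Given a nonempty set $\Pi$ of positions, a fact of $T$ is \emph{$\Pi$-local} if every test of $T$ that has this fact contains at most one point of $\Pi$ in its span. We call $\Pi$ a \emph{bridge} of $T$ if, for every $x$ with $\min\Pi\leq x<\max\Pi$, the span of some $\Pi$-local fact contains $x$ and $x+1$. A large bridge is a long stretch held together by local conditions that no longer filter implies.

\begin{theorem}\label{thm:bridge}
In either setting, a formula of $\socel\cup\{\AND,\ALL\}$ is simplifiable if and only if the bridges of its lean certificates have bounded size.
\end{theorem}

The criterion refers only to the given formula, and automata can check it.

\begin{theorem}\label{thm:decide}
Simplifiability of $\socel\cup\{\AND,\ALL\}$ formulas is EXPSPACE-complete in the general setting. It is decidable and EXPSPACE-hard in the universal setting. In both, an equivalent \socel{} formula can be computed when one exists.
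\end{theorem}

\section{Conclusions}

The operator $\AND$, which adds nothing under unary filters, is what \socel{} needs to capture SCEA under arbitrary ones. It is needed only once, at the top of the formula. The operator $\ALL$ gains power with each occurrence and never reaches one $\AND$, unless all predicates are essentially unary.

We have not determined the exact complexity of simplifiability in the universal setting. Nor does Theorem~\ref{thm:decide} cover a fixed predicate such as equality, where transitivity allows further rewritings. Extending the results to negation and to the contiguous operators of~\cite{GRUV17} is another natural step.

\appendix

\section{Proofs of Section~\ref{sec:one}}

We use B\"uchi's theorem that MSO-definable languages of finite words are effectively regular~\cite{Buchi60}. We also use Kleene's theorem in the following form: the nonempty paths between two vertices of a finite graph are described by an expression built from the edges and $\emptyset$ by union, concatenation and ${}^+$.

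\subsection{Certificates}

Formally, we define the pairs $(s,T)$ such that $T$ is a certificate of a formula for $s$ by induction. The formula $R$ has the pair $((R,\{R\}),\emptyset)$, and $\FALSE$ has none. Labelling, renaming and hiding change only $s$. A filter $P(A_1,\dots,A_r)$ adds the test whose $l$-th argument is the set of positions labelled $A_l$. Disjunction takes the pairs of either operand. Sequencing, iteration and $\ALL$ concatenate or merge the skeletons and unite the test sets, moved to their new positions. Finally, $\AND$ unites two certificates for the same skeleton.

The certificate of a run has one test for each check, formed by the positions then held in the monitor. For formulas and automata, a word is accepted if and only if some certificate for its skeleton is true in it. For positive sentences the same holds by monotonicity.

\begin{lemma}\label{lem:compile}
From a formula $\varphi$ with $\AND$ and $\ALL$ one can compute an SCEA $\cA_\varphi$ with the same certificates. It has at most $|\varphi|$ monitors and $2^{O(|\varphi|)}$ states, and its registers are empty at the end of every accepting run.
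\end{lemma}
\begin{proof}
We use induction, keeping initial and final states disjoint and giving different operands disjoint states and monitors. The formula $R$ needs one transition and $\FALSE$ needs none. Labelling and renaming change the label sets of the transitions. Disjunction is disjoint union.

For $\psi_1\sq\psi_2$, take the initial states of $\cA_{\psi_1}$ and the final states of $\cA_{\psi_2}$. For each transition entering a final state of $\cA_{\psi_1}$, add copies entering the initial states of $\cA_{\psi_2}$. For $\psi\ks$, add such copies entering the initial states of $\cA_\psi$ itself. Accepting runs of the result are concatenations of accepting runs, and the registers are empty at each junction.

For $\psi\FILTER P(A_1,\dots,A_r)$, add a monitor for $P$. A transition inserts into its $l$-th register when its label set contains $A_l$. Add a new state and make it the only final one. For each transition entering an old final state, add a copy that enters the new state and also checks the new monitor.

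For $\AND$, take the product in which both automata move on the same $(R,L)$. For $\ALL$, take the product in which either one automaton moves, or both move on the same type and their label sets are united.
\end{proof}

\begin{lemma}\label{lem:bounds}
The certificates of an SCEA with monitors $M$ have width at most $2|M|$. Those of an \socel{} formula $\varphi$ have depth at most $2|\varphi|$.
\end{lemma}
\begin{proof}
There is at most one void test for each predicate symbol, so it suffices to bound the nonvoid tests by $|M|$ and $|\varphi|$. The nonvoid tests of one monitor have disjoint spans. In a plain formula, nonvoid tests from different operands of a sequence, or from different iterations, have disjoint spans. Only a filter can raise the depth, and it adds one test.
\end{proof}

We state the next lemma for both settings of Section~\ref{sec:decide}. In the general setting, lean means minimal.

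\begin{lemma}\label{lem:same}
Suppose that two formulas, automata or positive sentences define the same query under all interpretations of a setting. Then for every lean certificate $T$ of one, the other has a certificate $T'$ for the same skeleton with $\facts(T')=\facts(T)$.
\end{lemma}
\begin{proof}
Fill the skeleton with pairwise distinct tuples. Interpret the symbols so that the true facts in this word are exactly $\facts(T)$. The word is accepted, so the other side has a certificate $T'$ with $\facts(T')\subseteq\facts(T)$. The same argument gives a certificate $T''$ of the first side with $\facts(T'')\subseteq\facts(T')$. Since $T$ is lean, both inclusions are equalities.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

We use induction on $k$. For $k=0$ the set is empty. Let $T$ have width at most $k\geq1$, and let $\Pi=\{p_1<\dots<p_m\}$ be a maximal set of positions such that no span of $T$ contains two of them. Let $T'$ consist of the tests whose spans avoid $\Pi$.

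By maximality, every position outside $\Pi$ lies in a span that meets $\Pi$. Hence $T'$ has width at most $k-1$, and $T'=T'_0\cup T'_1$ with both parts of depth at most $k(k-1)/2$. For $c\in\{0,1\}$, obtain $T_c$ by adding to $T'_c$ the tests whose span contains some $p_i$ with $i\equiv c\pmod 2$. Then $T=T_0\cup T_1$.

No span of $T_c$ contains a point $p_i$ of the other parity. The spans of a component of $T_c$ form an interval, which therefore contains at most one point of $\Pi$. So the component has at most $k$ tests outside $T'_c$, and its depth is at most $k+k(k-1)/2$. \qed

\subsection{From nested tests to formulas}

A \emph{$d$-nesting} on a skeleton is a family of nonempty intervals, called \emph{scopes}. Each scope has a level in $\{1,\dots,d\}$ and carries one test whose arguments it contains. Scopes of the same level are disjoint, and each scope of level $j+1$ lies in a scope of level $j$.

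Every set of depth at most $d$ is the set of tests of a $d$-nesting. Indeed, for each component take the union of its spans as a scope of level~1. Let it carry a test whose deletion lowers the depth of the component, and continue with the remaining tests at the next level.

Fix $d$, a number $e\in\{1,2\}$, and finitely many predicate symbols and output labels. We encode a skeleton with $e$ such nestings by a word over a finite alphabet $\Gamma$. The letter at a position records its pair $(R,L)$. For each nesting and level, it also records whether the position lies in a scope. If so, it records whether the position is first or last in the scope, the symbol of the test, and the arguments that contain the position. Being an encoding is MSO-definable. So is the statement that some scope carries the test $(P,X_1,\dots,X_r)$.

\begin{lemma}\label{lem:nest}
Let $K$ be a regular set of such encodings. One can compute \socel{} formulas $\varphi_c$, for $1\leq c\leq e$, with the following property. Under every interpretation, their conjunction defines the set of words $w$ such that some $z\in K$ has the skeleton of $w$ and all tests of $z$ are true in $w$.
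\end{lemma}
\begin{proof}
Use each $\gamma\in\Gamma$ as a fresh label, and take further fresh labels $Y_{c,j,P,l}$. Suppose that $\gamma$ records $(R,L)$. Let $\lambda(\gamma)$ contain $L$ and $\gamma$. Let it also contain $Y_{c,j,P,l}$ whenever $\gamma$ says that the position is in argument $l$ of a test with symbol $P$, at level $j$ of nesting $c$. Applying $\IN$ repeatedly to $R[R\to\gamma]$ gives a formula $\alpha_\gamma$ that matches one event of type $R$ and labels it with $\lambda(\gamma)$.

Fix $c$. In each word of $K$, enclose every scope of nesting $c$ in brackets $\langle_{j,P}$ and $\rangle_j$, where $j$ is its level and $P$ is its symbol. Brackets of lower level go outside. The brackets next to a letter are determined by that letter, so the result is a morphic image of $K$. Take a finite automaton for it.

A \emph{$j$-item} is a letter of $\Gamma$ or, if $j<d$, a word $\langle_{j+1,P}\,v\,\rangle_{j+1}$ where $v$ is a nonempty sequence of $(j+1)$-items. Every accepted word is a nonempty sequence of $0$-items. A marked word \emph{realizes} a sequence $v$ of items if two conditions hold. First, its events have the types and the label sets $\lambda(\gamma)$ given by the $\Gamma$-letters of $v$. Second, the factor enclosed by each pair $\langle_{i,P}\dots\rangle_i$ satisfies the filter $P(Y_{c,i,P,1},\dots,Y_{c,i,P,r})$.

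For $j=d,\dots,0$ and states $p,q$, we construct a formula $F_j(p,q)$. Its words are those that realize a nonempty sequence of $j$-items leading from $p$ to $q$. A single item is described by the disjunction $G_j(p,q)$ of the following formulas:
\begin{itemize}
\item $\alpha_\gamma$, for each transition from $p$ to $q$ on $\gamma$;
\item if $j<d$, the formula $F_{j+1}(p',q')\FILTER P(Y_{c,j+1,P,1},\dots,Y_{c,j+1,P,r})$, whenever $\langle_{j+1,P}$ leads from $p$ to $p'$ and $\rangle_{j+1}$ leads from $q'$ to $q$.
\end{itemize}
An empty disjunction is $\FALSE$. Kleene's theorem, applied to the graph with edge labels $G_j(p,q)$, gives $F_j(p,q)$. Let $\varphi_c$ be the disjunction of $F_0(p,q)$ over initial $p$ and final $q$.

The words of $\varphi_c$ are those typed and labelled according to some $z\in K$, and in which the tests of nesting $c$ of $z$ are true. Their labels determine $z$. Hence a word belongs to every $\cL(\varphi_c)$ exactly when all tests of this one $z$ are true in it. It remains to hide the fresh labels.
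\end{proof}

\subsection{Proof of Theorem~\ref{thm:mso}}

Suppose that a sentence is uniformly equivalent to a formula. By Lemma~\ref{lem:same}, its minimal certificates are certificates of the formula. Lemmas~\ref{lem:compile} and~\ref{lem:bounds} then give the bounds on depth and width.

Conversely, suppose that every minimal certificate is a union of $e$ sets of depth at most $d$. In the first case this holds with $e=1$. In the second it holds with $e=2$, by Lemma~\ref{lem:split}. Let $K$ consist of the encodings whose tests together form a certificate. This set is MSO-definable: replace each atom $P(X_1,\dots,X_r)$ of the sentence by the statement that some scope carries this test.

Apply Lemma~\ref{lem:nest} to $K$. A word of the resulting query has a true certificate, so it satisfies the sentence. A word that satisfies the sentence has a true minimal certificate, which is encoded in $K$. \qed

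\subsection{Proof of Theorem~\ref{thm:one} and Corollary~\ref{cor:exact}}

For $(1)\Rightarrow(2)$, take $\cA_\varphi$ and erase the hidden labels. Delete the transitions left without a label; no accepted word uses them. The implication $(3)\Rightarrow(1)$ is immediate.

For $(2)\Rightarrow(3)$, write the following positive sentence: there is an accepting run such that, for each monitor $m$ and all $\bar X$, if $\bar X$ lists the positions held by $m$ at one of its checks, then $P_m(\bar X)$. Its minimal certificates are certificates of the automaton, so they have width at most $2|M|$. The proof of Theorem~\ref{thm:mso} now computes $\varphi_1\AND\varphi_2$.

For the corollary, temporarily give every filter of $\varphi$ its own symbol $P$. Let $A_{P,l}$ be the label into which the $l$-th argument of this filter is turned by the renamings between the filter and the root. No other operator removes a label. So, in every certificate of $\varphi$, the positions in argument $l$ of a test with symbol $P$ carry the label $A_{P,l}$.

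Restrict $K$ to the encodings with this property. It stays regular and still encodes all minimal certificates. Now renaming $Y_{c,j,P,l}$ to $A_{P,l}$ has the same effect as erasing it. Likewise, a label $\gamma$ that records $(R,L)$ is erased by renaming it to a member of $L$. \qed

\section{Proofs of Section~\ref{sec:redundant}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The queries.}
Let $P$ have arity $r$. \emph{Track} $i$ consists of fresh labels $B_i,E_i,A_{i,1},\dots,A_{i,r}$. Put $\mu_i=(\ev{A_{i,1}}\OR\cdots\OR\ev{A_{i,r}})\ks$ and
\[
\tau_i=\Big(\big((\ev{B_i}\sq\ev{E_i})\OR(\ev{B_i}\sq\mu_i\sq\ev{E_i})\big)\FILTER P(A_{i,1},\dots,A_{i,r})\Big)\ks .
\]
Let $Q_k=\cL(\tau_1\ALL\cdots\ALL\tau_k)$. Write $w|_i$ for the restriction of $w$ to the events and labels of track $i$. If $w\in Q_k$, then $w|_i\in\cL(\tau_i)$.

For the second query, let $\nu$ be the disjunction of $\ev A$ over the labels $A\notin\{B_1,B_2\}$ of tracks 1 and 2. Put $\beta_i=\ev{B_i}\OR(\ev{B_i}\sq\nu\ks)$ and
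\[
Q_{\mathrm{alt}}=\cL\big((\tau_1\ALL\tau_2)\AND(\beta_1\sq\beta_2)\ks\big).
\]
Thus $Q_{\mathrm{alt}}\subseteq Q_2$, and $B_1$ and $B_2$ alternate in its words. By Theorem~\ref{thm:one}, it is definable over $\{P\}$ with one $\AND$ and no $\ALL$.

Let $\psi$ be a formula without $\AND$, over any predicates. Suppose that it defines $Q=Q_k$ with fewer than $k-1$ occurrences of $\ALL$, or that it defines $Q=Q_{\mathrm{alt}}$, in which case we put $k=2$. We prove that $P$ is essentially unary.

\paragraph{Derivations.}
A word of $\cL(\psi)$ has a derivation tree. Each node carries a subformula $\psi'$ and a word $u\in\cL(\psi')$. The children of an iteration node are all its iterations, so the height is at most $|\psi|$. Let $h$ be the composition of the labellings and renamings above a node, followed by the final hiding. It acts on each label set separately and preserves unions of label sets. We call $h(u)$ the \emph{visible word} of the node.

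\begin{lemma}\label{lem:context}
Let a node carry $\psi'$ and $u$. If $u'\in\cL(\psi')$ has the same content as $u$, then $h(u')$ is a factor of a word of $Q$.
\end{lemma}
\begin{proof}
This holds at the root, and we proceed downwards. From $u'$ we build a new word for the parent. For labelling and renaming, apply the operation to $u'$. For a disjunction or a filter, take $u'$ itself; a filter depends only on the content. For sequencing and iteration, put $u'$ in place of $u$. For $\ALL$, concatenate $u'$ with the word of the other child.

In each case the new word belongs to the parent's subformula and has the same content as the parent's old word. Its visible form has $h(u')$ as a factor.
\end{proof}

\paragraph{The witness words.}
Let $a,b$ range over $r$-tuples of finite subsets of $\Sigma$, with union taken in each coordinate. A pair $(a,b)$ is \emph{good} if $a\cup b\in P$. A \emph{rectangle} is a product $U\times V$ that contains only good pairs.

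Fix $t_0\in\Sigma$. Let $\mathrm{list}_i(a)$ list, in a fixed order, the events $(t,\{A_{i,l}\})$ with $t$ in coordinate $l$ of $a$. Put
\[
\op_i(a)=(t_0,\{B_i\})\,\mathrm{list}_i(a),\qquad \cl_i(b)=\mathrm{list}_i(b)\,(t_0,\{E_i\}).
\]
Then $\op_i(a)\cl_i(b)$ is a factor of a word of $\cL(\tau_i)$ if and only if $(a,b)$ is good. For a sequence $\sigma=(a_1,b_1)\cdots(a_n,b_n)$ of good pairs with $n\geq2$, and for $I\subseteq\{1,\dots,k\}$, define
\[
W_I(\sigma)=\prod_{t=2}^{n}\ \prod_{i\in I}\ \cl_i(b_{t-1})\,\op_i(a_t),
\]
with $i$ in increasing order. Each factor $\cl_i(b_{t-1})\op_i(a_t)$ is a \emph{turn} of track $i$. If $\sigma'$ is a factor of $\sigma$, then $W_I(\sigma')$ is a factor of $W_I(\sigma)$. Moreover, $Q$ contains the word
\begin{equation}\label{eq:witness}
\op_1(a_1)\cdots\op_k(a_1)\ W_{\{1,\dots,k\}}(\sigma)\ \cl_1(b_n)\cdots\cl_k(b_n).
\end{equation}
Each of its events has one label. The same is true of the visible words in any derivation of it. Indeed, their label sets are subsets of singletons, and they are nonempty by Lemma~\ref{lem:context}.

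For a finite nonempty set $Y$ of good pairs, let $\sigma_0(Y)$ consist of two copies of one member of $Y$. Put
\[
\sigma_{d+1}(Y)=\prod_{\emptyset\neq Z\subseteq Y}\sigma_d(Z)^3,
\]
with the subsets in any order. Call a set $I$ of tracks \emph{large} for a node in two cases: if $Q=Q_k$ and the subformula of the node has fewer than $|I|-1$ occurrences of $\ALL$, or if $Q=Q_{\mathrm{alt}}$ and $I=\{1,2\}$. A large set has at least two elements and is also large for the children of the node.

\begin{lemma}\label{lem:rect}
Consider a node of height at most $d$ in a derivation of a word~\eqref{eq:witness}. Suppose that $I$ is large for it and that its visible word $v$ has the factor $W_I(\sigma_d(Y))$. Then $Y$ is covered by at most $kd$ rectangles.
\end{lemma}
\begin{proof}
We use induction on $d$. The node is not a leaf, since $v$ has more than one event. In particular $d\geq1$. For labelling, renaming, filtering and disjunction, the child has the same visible word, which contains $W_I(\sigma_{d-1}(Y))$. For sequencing, $v$ has three disjoint occurrences of that word, and one of them lies in a child. In these cases the induction hypothesis applies.

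\emph{The operator $\ALL$.} Let $v_1,v_2$ be the visible words of the children. By Lemma~\ref{lem:context}, every interleaving of $v_1$ and $v_2$ is a factor of a word of $Q$. Take $i\in I$, and suppose that $B_i$ occurs in $v_1$; the other case is symmetric.

Then neither $B_i$ nor any $A_{i,l}$ occurs in $v_2$. Otherwise some interleaving would put it immediately before a $B_i$, which $\tau_i$ forbids. So $v_1$ contains all occurrences of $B_i$. There are at least two, so $v_1$ also contains an $E_i$. Hence $v_2$ contains no $E_i$, since two of them cannot be adjacent. Track $i$ therefore occurs only in $v_1$.

We obtain a partition $I=I_1\cup I_2$ such that $v_c$ contains $W_{I_c}(\sigma_d(Y))$ for $c=1,2$. If $Q=Q_k$, let $n_c$ be the number of occurrences of $\ALL$ in the subformula of child $c$. From $n_1+n_2+1<|I_1|+|I_2|-1$ we get $n_c<|I_c|-1$ for some $c$. If $Q=Q_{\mathrm{alt}}$, the child that contains track 1 has two occurrences of $B_1$, so it also contains $B_2$. In both cases some $I_c$ is large for child $c$, and the induction hypothesis applies.

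\emph{Iteration.} Let the iterations carry the words $u_1,\dots,u_n$. For $j\in I$ and $1\leq p<n$, say that $(a,b)$ is \emph{$j$-pending at $p$} if $h(u_1\cdots u_p)|_j$ ends with $\op_j(a)$ and $h(u_{p+1}\cdots u_n)|_j$ begins with $\cl_j(b)$. Let $Y_j$ be the set of pairs of $Y$ that are $j$-pending somewhere.

Suppose that $(a,b)$ is $j$-pending at $p$ and $(a',b')$ is $j$-pending at $q$. The word
\[
u_1\cdots u_p\ \ u_{q+1}\cdots u_n\ \ u_1\cdots u_n
\]
belongs to the subformula of the node and has the same content as $u_1\cdots u_n$. The restriction of its visible form to track $j$ contains $\op_j(a)\cl_j(b')$. By Lemma~\ref{lem:context}, $(a,b')$ is good. Hence $Y_j$ lies in one rectangle.

Put $Z=Y\setminus\bigcup_{j\in I}Y_j$. If $Z$ is empty, we are done. Otherwise $v$ contains $W_I(\sigma_{d-1}(Z)^3)$. Inside it, consider the occurrence of $W_I(\sigma_{d-1}(Z))$ that comes from the middle copy.

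Suppose that a boundary between two iterations falls strictly inside this occurrence. It splits at most one turn. Since $|I|\geq2$, it lies between two consecutive turns of some track $j\in I$. Both turns are within $W_I(\sigma_{d-1}(Z)^3)$, because the outer copies provide a turn of every track on either side. Thus a pair of $Z$ is $j$-pending, contrary to the definition of $Z$.

So the occurrence lies in one child. By induction, $k(d-1)$ rectangles cover $Z$, and $k$ more cover the rest of $Y$.
\end{proof}

\paragraph{From rectangles to colours.}
Apply Lemma~\ref{lem:rect} at the root, with $d=|\psi|$ and $\sigma=\sigma_d(Y)$. It follows that every finite set $Y$ of good pairs is covered by $N=k|\psi|$ rectangles.

The \emph{row} of $a$ is $\{b\mid a\cup b\in P\}$. Suppose that a set $U$ of $2^N+1$ tuples has pairwise different rows. Choose a finite set $V$ on which these rows differ, and cover the good pairs of $U\times V$ by $N$ rectangles. Two members of $U$ lie in the first factors of exactly the same rectangles. Their rows then agree on $V$, a contradiction. So there are at most $2^N$ rows.

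If $a$ and $a'$ have the same row, then so do $a\cup c$ and $a'\cup c$. Union therefore induces an associative, commutative and idempotent operation on rows. Colour $t\in\Sigma$ by the list of the rows of the $r$ tuples that have $\{t\}$ in one coordinate and $\emptyset$ elsewhere. Every $a$ is a finite, possibly empty, union of tuples of this kind. Hence its row is determined by the colours in its coordinates. The row determines whether $a\in P$, by taking $b=(\emptyset,\dots,\emptyset)$. So $P$ is essentially unary. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

By Theorem~\ref{thm:lower}, each of (2) and (3) implies (1). The other direction is in essence the argument of~\cite{GRUV17}. Assume (1), and take a formula $\varphi$ with $\AND$ and $\ALL$. Choose a finite colouring that determines types and refines the colourings of all predicates in $\varphi$.

Replace each tuple of a marked word by its colour. By induction, $\cL(\varphi)$ is the inverse image of a regular language under this map. A filter intersects with a regular condition on the letters that occur, and the other operators are handled by the constructions of Lemma~\ref{lem:compile}. Apply Kleene's theorem. Each letter consists of a colour and a label set. It is expressed by filtering $R$ with the universal extension of the colour class and then assigning the labels. \qed

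\section{Proofs of Section~\ref{sec:decide}}

\subsection{Proof of Theorem~\ref{thm:bridge}}

Fix either setting. A \emph{cover} of $T$ is a set $T'$ of tests with $\facts(T')=\facts(T)$. We show that, at bounded width, small bridges and shallow covers are equivalent. For $k\geq1$, Ramsey's theorem gives a number $R_k\geq3$ such that every $k$-colouring of the edges of the complete graph on $R_k$ vertices has a monochromatic triangle. Put $g=2R_k$.

\begin{lemma}\label{lem:bridge-low}
If $T$ has width at most $k$ and a cover $T'$ of depth at most $d$, then every bridge of $T$ has at most $g^d$ points.
\end{lemma}
\begin{proof}
Let $\Pi=\{p_1<\dots<p_m\}$ be a bridge. For $1\leq z<m$, \emph{zone} $z$ is the set of positions $x$ with $p_z\leq x<p_{z+1}$. For each such $x$, choose a $\Pi$-local fact whose span contains $x$ and $x+1$. This span contains at most one point of $\Pi$. It therefore lies strictly between $p_{z-1}$ and $p_{z+2}$, where missing points are read as $-\infty$ and $+\infty$.

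We claim that each test $\theta'\in T'$ has chosen facts from fewer than $g$ zones. In the general setting it has only one fact, which can be chosen in at most two zones.

In the universal setting, suppose otherwise. Then $\theta'$ has chosen facts $f^1,\dots,f^{R_k}$ from zones $z_1<\dots<z_{R_k}$ of the same parity. Omitting braces, write $f^i=(P,x^i_1,\dots,x^i_r)$. We have $r\geq2$, since the span of $f^i$ has two positions. For $i<j$, the mixed fact
\[
(P,x^i_1,x^j_2,\dots,x^j_r)
\]
is a fact of $\theta'$, and hence of some $\theta_{ij}\in T$.

Colour the tests of $T$ with $k$ colours so that overlapping tests differ; a greedy colouring by left endpoints does this. By the choice of $R_k$, there are $i<j<l$ for which $\theta_{ij}$, $\theta_{il}$ and $\theta_{jl}$ have the same colour. The first two share the position $x^i_1$, and the last two share $x^l_2$. So all three are one test $\theta$.

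The test $\theta$ has $x^j_1$ in its first argument and $x^j_2,\dots,x^j_r$ in the others. Thus $f^j$ is a fact of $\theta$. Its span contains $x^i_1<p_{z_i+2}$ and $x^l_2>p_{z_l-1}$, and $z_l\geq z_i+4$. Hence the span contains both $p_{z_i+2}$ and $p_{z_i+3}$. This contradicts the locality of $f^j$ and proves the claim.

Now suppose that a subset of $T'$ of depth at most $e$ has all the chosen facts of $n$ consecutive zones. We prove $n\leq g^e-1$ by induction on $e$. We may assume $n\geq1$. The facts chosen for $x$ and $x+1$ overlap, so the tests that have these facts lie in one component. In particular $e\geq1$.

Delete a test that lowers the depth of this component. It has chosen facts from at most $g-1$ zones. The other zones form at most $g$ consecutive groups, each of size at most $g^{e-1}-1$ by induction. Therefore
\[
n\leq (g-1)+g(g^{e-1}-1)=g^e-1 .
\]
Taking $n=m-1$ and $e=d$ proves the lemma.
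\end{proof}

\begin{lemma}\label{lem:bridge-up}
If $T$ has width at most $k$ and its bridges have at most $\ell$ points, then $T$ has a cover of depth at most $\ell k(k+1)/2$.
\end{lemma}
\begin{proof}
Let $H\subseteq\facts(T)$ be nonempty with a connected overlap graph. Let $J$ be the union of its spans, and let $T_H$ be the set of tests of $T$ that have a fact in $H$. Suppose that each position of $J$ lies in the spans of at most $w$ tests of $T_H$. By induction on $w$, we construct a set $T'$ with spans inside $J$ such that
\[
H\subseteq\facts(T')\subseteq\facts(T)\qquad\text{and}\qquad \operatorname{depth}(T')\leq \ell w(w+1)/2 .
\]
The lemma follows by applying this to each component of $\facts(T)$ with $w=k$, because different components have disjoint intervals $J$.

The case $w=0$ cannot occur. Let $\Pi\subseteq J$ be maximal such that no span of $T_H$ contains two of its points. All facts of $H$ are $\Pi$-local. Since $H$ is connected, any two consecutive positions of $J$ lie in the span of one of them. So $\Pi$ is a bridge, and $|\Pi|\leq\ell$.

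Let $T_0$ consist of the at most $\ell w$ tests of $T_H$ whose spans meet $\Pi$. Their spans cover $J$. Indeed, a point of $\Pi$ lies in the span of a fact of $H$, and every other point of $J$ is covered by maximality. No test of $T_0$ has a fact in $H\setminus\facts(T_0)$. Hence each component of this set satisfies the hypothesis with $w-1$.

Take the union of the sets that induction gives for these components. They lie in disjoint intervals, so the union has depth at most $\ell w(w-1)/2$. Add the tests of $T_0$ with their arguments intersected with $J$. In the general setting, this intersection changes nothing. In the universal setting, it keeps all facts that lie inside $J$, including at least one from $H$, and creates no new ones. The added tests have spans in $J$ and raise the depth by at most $\ell w$.
\end{proof}

We can now prove the theorem. By Lemmas~\ref{lem:compile} and~\ref{lem:bounds}, the certificates of $\varphi$ have width at most $k=2|\varphi|$. Suppose that $\varphi$ is equivalent to a plain formula $\psi$. By Lemma~\ref{lem:same}, every lean certificate of $\varphi$ has a cover that is a certificate of $\psi$. This cover has depth at most $2|\psi|$, so Lemma~\ref{lem:bridge-low} bounds the bridges.

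Conversely, suppose that these bridges have at most $\ell$ points, and put $d=\ell k(k+1)/2$. Let $K$ encode the skeletons with one $d$-nesting whose tests form a cover of a certificate of $\varphi$. This set is MSO-definable. We quantify over an accepting run of $\cA_\varphi$ and state, for each symbol, that the run and the nesting have the same facts.

Lemma~\ref{lem:nest} with $e=1$ gives an \socel{} formula. A cover is true exactly when the set it covers is true, so every word of its query is in $\cL(\varphi)$. Every word of $\cL(\varphi)$ has a true lean certificate. By Lemma~\ref{lem:bridge-up}, that certificate has a cover encoded in $K$. \qed

\subsection{Proof of Theorem~\ref{thm:decide}}

\paragraph{Decidability.}
View a run of $\cA_\varphi$ as a word of transitions, and mark a set $\Pi$ of its positions. In either setting, MSO can state that a given fact belongs to the certificate of the run. It can therefore state that the run is accepting, that no accepting run on the same skeleton has a strictly smaller set of facts, and that $\Pi$ is a bridge.

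Compute a finite automaton for these marked runs. The size of $\Pi$ is unbounded exactly when a cycle that reads a marked position lies on a path from an initial to a final state. Otherwise $|\Pi|$ is at most the number of states. With this bound, the proof of Theorem~\ref{thm:bridge} computes the plain formula.

\paragraph{Exponential space in the general setting.}
Let $n=|\varphi|$. Annotate each run, for each monitor, with the first and last positions of the spans of its nonvoid tests. An automaton with $2^{O(n)}$ states verifies an annotated accepting run and records which void tests it performs.

A nondeterministic automaton with $2^{O(n^2)}$ states recognizes the annotated runs whose certificate is not minimal. It guesses a second annotated accepting run on the same skeleton. For each pair of monitors, one from each run, it keeps one bit. The bit says that their current tests have the same symbol, began at the same position, and have so far received the same positions in each argument. When a span ends, these bits and the annotations tell whether the other run has the same test. Void tests are compared at the end. The automaton accepts if every test of the second run occurs in the first, and some test of the first does not occur in the second.

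The bridge condition needs $2^{O(n)}$ states. We guess some tests of the run and verify that each has at most one point of $\Pi$ in its span. We also verify that any two consecutive positions between $\min\Pi$ and $\max\Pi$ lie in one of these spans.

Complement the automaton for non-minimality by the subset construction, and take its product with the other two. A state of the product takes $2^{O(n^2)}$ bits. The required path and cycle can be guessed one state at a time. By Savitch's theorem, the problem is in EXPSPACE.

\paragraph{Hardness in both settings.}
It is EXPSPACE-hard to decide whether a regular expression $e$ with intersection denotes all words over its alphabet $\Omega$~\cite{Hunt73,Furer80}. Treat the letters of $\Omega$ as labels, and take four further labels $\#,\$,A,B$. Since formulas cannot match the empty word, we pad with $\#$. Define $\hat e$ by
\[
\hat\emptyset=\FALSE,\qquad \hat\varepsilon=\ev\#\ks,\qquad \hat a=\ev\#\ks\sq\ev a\sq\ev\#\ks,\qquad \widehat{e^*}=\ev\#\ks\OR\hat e\ks,
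\]
and translate union, concatenation and intersection by $\OR$, sequencing and $\AND$. Membership in $\cL(\hat e)$ depends only on the sequence of labels. With $|e|$ the number of nodes of $e$, induction gives two properties.
\begin{enumerate}
\item Erasing $\#$ from the label sequence of a word of $\hat e$ gives a word of $e$.
\item If a word of $e$ is padded with at least $|e|$ symbols $\#$ at each end and at least $2|e|$ between consecutive letters, the result is matched by $\hat e$. For the empty word, at least $|e|$ symbols in total suffice.
\end{enumerate}
For concatenation in the second property, divide the gap at the junction between the two factors. If a factor is empty, take its padding from the adjacent end. For a star, decompose a nonempty word into nonempty factors and divide each junction in the same way.

Let $\pi$ be the sequence of $2|e|$ copies of $\ev\#$, and let $\omega$ be the disjunction of $\ev a$ over $a\in\Omega$. Put $\upsilon=\pi\OR(\pi\sq(\omega\sq\pi)\ks)$. With $\chi$ from Example~\ref{ex:chain}, define
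\[
\varphi_e=\big(\hat e\sq\ev\$\sq(\ev A\sq\ev B)\ks\sq\ev A\big)\ \OR\ \big(\upsilon\sq\ev\$\sq\chi\big).
\]
This formula can be computed in polynomial time.

If $e$ denotes all words, every skeleton matched by the second disjunct is matched by the first, which has no filters. The only lean certificate is then $\emptyset$, whose bridges are single points. So $\varphi_e$ is simplifiable.

Otherwise, let $u$ be the padding by $\upsilon$ of a word not denoted by $e$. For $m\geq1$, a skeleton with label sequence $u\,\$\,(AB)^mA$ has exactly one certificate. It consists of the tests $(P,\{x\},\{x+1\})$ for consecutive positions after $\$$. In both settings, the $m+1$ positions labelled $A$ form a bridge. By Theorem~\ref{thm:bridge}, $\varphi_e$ is not simplifiable. \qed

\end{document}
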